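# Grokking in the Mirror: Delay, Optimum and Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

In grokking, the test error of a network drops long after the training data have been fitted. For networks that must find their features, existing proofs describe the solutions before and after the drop, but not the test error along the way. We determine this curve for the parameterization $m\odot w$, trained with weight decay on sparse regression. Our starting point is the observation of Jacobs and Burkholz that weight decay turns this training into a mirror flow with a time-dependent potential. Every iterate then solves a convex program, whose test error can be computed by Gaussian comparison. The resulting formula holds simultaneously over time and gives the grokking time of each feature and the shape of the drop. It also shows that label noise makes grokking transient. The error can reach the minimax order, but then rises again and collapses after a second sharp time, while the training loss stays negligible. Switching off weight decay inside an explicit window prevents the collapse.

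## 1 Introduction

A network trained with small weight decay can memorize its data early and generalize much later (Power et al., 2022). The usual explanation is a slow change of implicit bias, from a kernel solution to one of small parameter norm (Lyu et al., 2024; Boursier et al., 2025). This explanation does not say what the test error is at a given time. Nor does it say whether the final solution is the best one on the way, and experiments show that generalization can be lost again (Prakash & Martin, 2026; Verma, 2026).

Quantitative answers exist for models with fixed features (Levi et al., 2024; Xu et al., 2026). Gning & Dohmatob (2026) name as the next step a model that must discover its features, in a scaling where model size and sample size are not proportional. We solve this problem for the two-layer diagonal network $x=m\odot w$, which must find $k$ relevant features among $d$ from $n\ll d$ samples.

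The obstacle is that the dynamics are nonconvex and reuse the same data for an unbounded time. We remove it with an idea that Jacobs & Burkholz (2025) developed for sparsification: past weight decay is stored in one parameter of a convex potential. At each time, the network is the minimizer of the current potential among all predictors with the same fitted values. The trajectory can therefore be studied through a one-parameter family of convex programs.

Let $x^*$ be the target, $\sigma$ the noise level, $\ell=\log(d/n)$, and $A_t$ the integral of the weight decay up to time $t$. We prove that

$$
\|x_t-x^*\|_2^2=\sum_{j:\,x^*_j\ne0}(x_j^*)^2e^{-4(A_t-A^{(j)})_+}+\frac{\sigma^2}{\ell}\cdot\frac{(A_t-A^{\rm c})_+}{\ell+(A_t-A^{\rm c})_+}+o\Big(1+\frac{\sigma^2}{\ell}\Big),\tag{1}
$$

where

$$
A^{(j)}=\frac12\log\frac{d\,\ell}{2n|x_j^*|},\qquad A^{\rm c}=\frac12\log\frac{d^2}{2\sigma n^{3/2}}.
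$$

The first term describes grokking and the second describes the collapse.

Our **contributions** are as follows.

- We show that the test error follows a deterministic curve uniformly in time (Theorem 2.1), and we evaluate this curve (Theorem 2.2).
- We derive Eq. (1), with sharp times and profiles for both transitions (Theorem 2.3). To our knowledge, this is the first proof that one training run memorizes, generalizes and then loses generalization.
- We compute the error between the transitions with its exact constant and give a schedule that preserves it (Corollary 3.1).

### 1.1 Related work

**Grokking with feature learning.** For large initialization, Lyu et al. (2024) identify a kernel predictor before the transition and a KKT point of a norm minimization problem after it. Their "misgrokking" example generalizes only before the transition. Xu et al. (2024) and Mohamadi et al. (2024) bound the error before and after grokking on XOR clusters and modular addition. Boursier et al. (2025) derive the limiting dynamics for vanishing weight decay on a fixed data set. Kur et al. (2026) study static norm-based estimators for noiseless sparse regression and test their predictions on diagonal networks. Nishiyama & Imaizumi (2025) give mean-field equations for diagonal networks when $d$ is proportional to $n$. The sharp transitions in Eq. (1) arise when $d/n\to\infty$.

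**Implicit bias.** The hyperbolic entropy (Ghai et al., 2020) is the implicit bias of diagonal networks (Woodworth et al., 2020). Poon & Peyré (2023) found its time-varying form for constant weight decay. Jacobs & Burkholz (2025) treat general schedules and use them to steer the bias from $L_2$ to $L_1$. Jacobs et al. (2025) extend this framework and propose switching off weight decay. These works do not compute the test error along training.

**Interpolation of noisy data.** The minimum $L_1$ interpolator has error about $\sigma^2/\ell$ (Wang et al., 2022), which is the endpoint of Eq. (1). Donhauser et al. (2022) discovered that a bias between $L_1$ and $L_2$ can do much better. They obtain the minimax rate up to logarithms for $k=1$. Zhou & Ge (2023) reach $O(\sigma^2k\log^5(d)/n)$ for $n\gtrsim k^4$ by adding a skip connection. Corollary 3.1 removes the extra logarithms and needs only $n\gg k\log^2d$.

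**Gaussian comparison.** We use the theorem of Gordon (1988) and Thrampoulidis et al. (2015). Our fixed-point equations have the usual state evolution form (Donoho et al., 2009). Localizing the error through a one-dimensional convex function follows Chatterjee (2014). Han (2023) treats vanishing risks for constrained least squares, and Miolane & Montanari (2021) obtain uniformity in the LASSO penalty. The transition at $A^{\rm c}$ is analogous to freezing in the random energy model (Derrida, 1981).

## 2 Reading the test error from a time-dependent potential

**Outline.** We first recall the mirror flow. Theorem 2.1 reduces the test error to two scalar equations, Theorem 2.2 solves them, and Theorem 2.3 deduces Eq. (1). Full proofs are in the appendix.

**Learning problem.** Let $Z\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries and let $y=Zx^*+\xi$. The target has $\|x^*\|_2=1$ and support $S$ of size $k$. The noise $\xi$ is a fixed vector, and $\sigma=\|\xi\|_2/\sqrt n\ge0$. Random noise independent of $Z$ is covered by conditioning. The excess test error is $\mathrm{Err}(x)=\|x-x^*\|_2^2$.

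We run gradient flow from $m_0=\mathbf 1$, $w_0=0$ on

$$
f(m\odot w)+\frac{\alpha_t}{2}\big(\|m\|_2^2+\|w\|_2^2\big),\qquad f(x)=\frac1{2n}\|Zx-y\|_2^2.\tag{2}
$$

Write $x_t=m_t\odot w_t$, $A_t=\int_0^t\alpha_u\,du$ and $a_t=\frac12e^{-2A_t}$.

**Standing assumptions.** Fix $K\ge1$. We consider sequences of problems with

$$
n\to\infty,\qquad d\ge n^{1+1/K},\qquad(1+\sigma^2)\,k\log^2d=o(n).\tag{3}
$$

In particular $\ell\asymp\log d$. The schedule $\alpha_t\ge0$ is deterministic and non-increasing, and satisfies one of two conditions.

- **(S)** Small weight decay: $\alpha_0\le d^{-C_0}$, where $C_0=C_0(K)$ is a sufficiently large constant.
- **(M)** Moderate weight decay: $\sigma\ge1/K$ and $\alpha_0=o\big(\sigma/(\sqrt n\log^4d)\big)$.

A scale $a\in(0,\frac12]$ is *admissible* if $\sigma+a\ge d^{-K}$. A time is admissible if $t\ge1$ and $a_t$ is admissible. When $\sigma\ge d^{-K}$, every $t\in[1,\infty)$ is admissible.

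**Mirror flow.** Define

$$
R_a(x)=\sum_j\psi_a(x_j),\qquad\psi_a(z)=\int_0^z\operatorname{arcsinh}(u/a)\,du.
$$

The time-dependent mirror flow of Jacobs & Burkholz (2025) keeps $\nabla R_{a_t}(x_t)$ in the row space of $Z$ (Lemma A.1). Hence, at every time,

$$
x_t=\operatorname{argmin}\{R_{a_t}(x):Zx=Zx_t\}.\tag{4}
$$

**The deterministic curve.** For $b,s>0$, let $\eta=\eta_{b,s}$ be the inverse of

$$
\zeta(X)=X+s^{-1}\operatorname{arcsinh}(X/b).
$$

Given $a$, we seek $\omega,s>0$ such that, with $b=a/\omega$, $\mu=x^*/\omega$ and $H\sim N(0,1)$,

$$
\sum_{j=1}^d\mathbb E\,\eta'(\mu_j+H)=n,\qquad n\omega^2=\sigma^2+\omega^2M,\qquad M:=\sum_{j=1}^d\mathbb E\big(\eta(\mu_j+H)-\mu_j\big)^2.\tag{5}
$$

For large $n$, a solution exists for every admissible $a$ (Lemma B.2). Choose any solution and set $\mathcal E(a)=\omega^2M$.

**Theorem 2.1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for large $n$ and with probability at least $1-1/d$, all admissible times satisfy*

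$$
|\mathrm{Err}(x_t)-\mathcal E(a_t)|\le\varepsilon\,\mathcal E(a_t)+C_\varepsilon\,\sigma^2\Theta/n.
$$

*Here $\Theta=\log d$ under (S), and $\Theta$ is a deterministic sequence of order $o(n/\log d)$ under (M).*

**Proof.** See Appendix B.3. There are three steps. a) The training loss is small for all $t\ge1$ (Lemma A.2). b) All interpolators that nearly minimize $R_a$ have nearly the same error (Proposition B.3). c) After normalization, polynomially many potentials approximate the whole family, including the limit $a\to0$.

**Evaluating the curve.** Define $\gamma(a)$ by $a=\frac{\sigma}{\sqrt n}(n/d)^{\gamma(a)}$, with $\gamma(a)=-\infty$ if $\sigma=0$. For constant weight decay and $\sigma>0$, $\gamma(a_t)$ is an increasing affine function of time.

**Theorem 2.2.** *Let $a=a^{(n)}$ be admissible with $\gamma(a)\to\gamma\in[-\infty,\infty]$. Then*

$$
\mathcal E(a)=(1+o(1))\Big[\sum_{j\in S}\min\Big\{|x_j^*|,\ \lambda\operatorname{arcsinh}\frac{|x_j^*|}{a}\Big\}^2+\sigma^2V\Big]+o\Big(\frac{\sigma^2k\ell}{n}\Big),\tag{6}
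$$

*with $\lambda$ and $V$ given below. Here $W\ge0$ solves $We^W=\sigma^2n/(ad)^2$, and $\sinh(0)/0=1$.*

| Range | $\lambda$ | $V$ |
|---|---|---|
| $\gamma<4/3$ | $\dfrac{ad}{n}e^{W/2}$ | $\dfrac nd\cdot\dfrac{\sinh W}{W}$ |
| $4/3\le\gamma<2$ | $\dfrac{\sigma}{\sqrt{2(\gamma-1)n\ell}}$ | $(n/d)^{\frac{(2-\gamma)^2}{4(\gamma-1)}+o(1)}$ |
| $2\le\gamma\le\infty$ | $\dfrac{\sqrt2\,\sigma}{\gamma(a)\sqrt{n\ell}}$ | $\dfrac{1-2/\gamma+o(1)}{\ell}$ |

**Proof.** See Appendix B.4. a) The coordinates in $S$ give the sum. b) The remaining coordinates determine $\lambda$ and $V$ through two Gaussian integrals.

The sum is the shrinkage of the signal, and $\sigma^2V$ is the cost of fitting the noise. Early in training, the noise is spread over all $d$ coordinates and costs $\sigma^2n/d$. As the potential approaches $L_1$, fewer coordinates carry the noise and its cost grows.

**Theorem 2.3.** *Eq. (1) holds in probability, uniformly over admissible times. Its second term is absent when $\sigma=0$. Over the same times, $f(x_t)=o(1+\sigma^2/\ell)$ uniformly, with probability tending to one.*

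**Proof.** We insert Theorem 2.2 into Theorem 2.1 and simplify. See Appendix B.5.

**Take away.** For constant weight decay $\alpha$, feature $j$ is not learned until time

$$
\frac1{2\alpha}\log\frac{d\,\ell}{2n|x_j^*|}.
$$

Its squared error then decays at rate $4\alpha$. The delay exceeds the duration of the drop by a factor of order $\ell$, so overparameterization makes grokking sharp even with masks of unit size. The collapse starts at time $A^{\rm c}/\alpha$ and unfolds over the longer time scale $\ell/\alpha$.

**Remark 2.4.** For constant weight decay, the minimizers of Eq. (2) give LASSO solutions (Ziyin & Wang, 2023). At $\alpha=C\sigma\sqrt{\log(d)/n}$ with large $C$, these have error $O(\sigma^2k\log(d)/n)$ (Bickel et al., 2009). Condition (M) therefore comes within a polylogarithmic factor of a level at which no collapse should be expected.

## 3 The schedule: switching off before the collapse

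Between the transitions, the error lies below the resolution of Eq. (1), but Theorem 2.2 still determines it. Define

$$
v(\gamma)=3-2\gamma\ \text{ on }[1,\tfrac43],\qquad v(\gamma)=\frac{(2-\gamma)^2}{4(\gamma-1)}\ \text{ on }[\tfrac43,2].
$$

This function decreases continuously from $1$ to $0$.

**Corollary 3.1.** *Assume (S), $k\to\infty$, $|\log\sigma|=o(\ell)$, $|x_j^*|\asymp k^{-1/2}$ on $S$, and $\log(n/k)/\ell\to\kappa\in[0,1)$. Consider times with $\gamma(a_t)\to\gamma\in(1,2)$. Then, in probability,*

$$
\mathrm{Err}(x_t)=\begin{cases}(1+o(1))\,\dfrac{(2\gamma+\kappa)^2}{8(\gamma-1)}\cdot\dfrac{\sigma^2k\ell}{n}&\text{if }v(\gamma)>\kappa,\\[2mm]\sigma^2(n/d)^{v(\gamma)+o(1)}&\text{if }v(\gamma)<\kappa.\end{cases}
$$

*If weight decay is set to zero at such a time, the same formula holds at all later times and the training loss converges to zero.*

**Proof.** For $1<\gamma<4/3$ we have $W\sim2(\gamma-1)\ell$ and $\lambda=\sigma/\sqrt{nW}$. Thus, throughout $(1,2)$,

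$$
\lambda\sim\frac{\sigma}{\sqrt{2(\gamma-1)n\ell}},\qquad V=(n/d)^{v(\gamma)+o(1)}.
$$

Also $\operatorname{arcsinh}(|x_j^*|/a_t)\sim(\gamma+\kappa/2)\ell$, and by Eq. (3) each minimum in Eq. (6) is attained by its second entry. Now compare $V$ with $k\ell/n=(n/d)^{\kappa+o(1)}$. The additive term of Theorem 2.1 is negligible because $k\to\infty$.

After the switch, $a_t$ is constant and Theorem 2.1 continues to apply. The residual tends to zero by Eq. (8) below. ∎

The first case has the minimax order $\sigma^2k\log(d/k)/n$. If $\kappa=0$ and $\gamma\uparrow2$, its constant tends to $2$, the minimax constant for $k$-sparse targets under Gaussian noise (Su & Candès, 2016, Theorems 1.2 and 1.3).

**Example.** Take $k=\sqrt n$ equal entries, $d=n^2$, $\sigma^2=\log n$, and constant positive weight decay satisfying (S). The test error stays near $1$, falls to order $n^{-1/2}\log^2n$, and returns to $1+o(1)$. The training loss is $o(1)$ from time $1$ on.

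## 4 Discussion

The time-dependent potential turns a long nonconvex training run into a family of convex programs. This gives the test error throughout grokking. It also shows that the drift from $L_2$ to $L_1$ first recovers the signal and later makes the noise harmful.

Our results concern gradient flow, a diagonal network and isotropic Gaussian features. The remainder in Eq. (1) can vanish slowly, and for $4/3\le\gamma<2$ we give a closed form only for the exponent of $V$. The collapse proved here is driven by label noise and weight decay. We do not claim that it explains the collapse without weight decay reported by Prakash & Martin (2026).

## A Mirror flow and Gaussian comparison

Throughout, $n$ is large, $\bar\sigma=1+\sigma$, and unlabelled norms are Euclidean. Constants $C$ may depend on $K$. All estimates are uniform over admissible scales. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

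With $\theta=\operatorname{arcsinh}(z/a)$, we have $\psi_a(z)=a\int_0^\theta u\cosh u\,du\ge a(\cosh\theta-1)\ge a\theta^2/2$. Also, $\psi_a$ is superadditive on $[0,\infty)$. Consequently,

$$
\begin{gathered}
\sqrt{R_a}\ \text{is }(2a)^{-1/2}\text{-Lipschitz},\qquad\sum_j\sqrt{x_j^2+a^2}\le ad+R_a(x),\\
\psi_a(\|x\|_\infty)\le R_a(x)\le\psi_a(\|x\|_1).
\end{gathered}\tag{7}
$$

Let $\Omega$ be the event that $ZZ^\top\succeq\frac d2I$ and $\|y\|\le2\bar\sigma\sqrt n$. It has probability at least $1-2e^{-cn}$. On $\Omega$, the pseudoinverse satisfies $\|Z^+u\|\le\sqrt{2/d}\,\|u\|$ and $\|Z^+u\|_1\le\sqrt2\,\|u\|$.

**Lemma A.1** (after Jacobs & Burkholz, 2025). *The flow exists for all times, and*

$$
x_t=a_t\sinh\Big(-2\int_0^t\nabla f(x_u)\,du\Big),\qquad\tfrac12(m_t^2+w_t^2)=\sqrt{x_t^2+a_t^2}.
$$

*In particular, Eq. (4) holds.*

Proof. Since $\alpha_t$ is non-increasing, the objective (2) decreases by at least the integral of the squared speed. This excludes blow-up. The flow satisfies $\frac d{dt}(m\pm w)=(\mp\nabla f-\alpha_t)\odot(m\pm w)$, so

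$$
m_t\pm w_t=\exp\Big(-A_t\mp\int_0^t\nabla f(x_u)\,du\Big).
$$

Both identities follow. Thus $\nabla R_{a_t}(x_t)$ lies in the row space of $Z$, which is the optimality condition for Eq. (4). ∎

**Lemma A.2.** *On $\Omega$, all $t\ge1$ satisfy $f(x_t)\le C\bar\sigma^2e^{-d/(2n)}+C\alpha_0\bar\sigma\sqrt n$.*

Proof. Let $e_t=Zx_t-y$. Lemma A.1 gives $\dot x=-2\sqrt{x^2+a_t^2}\odot\nabla f-2\alpha_tx$, and hence

$$
\frac d{dt}\|e_t\|\le-\frac{a_td}{n}\|e_t\|+2\alpha_t\|y\|.\tag{8}
$$

Let $t_1\in(1,\infty]$ be the first time at which $a_t=\bar\sigma\sqrt n/d$. Since $a_t\ge1/4$ on $[0,1]$, we obtain

$$
\|e_t\|\le\|y\|\big(e^{-d/(4n)}+2\alpha_0\sqrt n/\bar\sigma\big)\qquad(1\le t\le t_1).
$$

As $\alpha_0\le\bar\sigma/\sqrt n$, this proves the claim up to $t_1$.

If $t_1<\infty$, compare $x_{t_1}$ with $Z^+Zx_{t_1}$ in Eq. (4). By Eq. (7),

$$
R_{a_{t_1}}(x_{t_1})\le\frac{\|Zx_{t_1}\|^2}{a_{t_1}d}\le C\bar\sigma\sqrt n.
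$$

By Eq. (7) and Lemma A.1, the penalty in Eq. (2) at time $t_1$ is then at most $C\alpha_0\bar\sigma\sqrt n$. The objective never increases afterwards. ∎

The convex Gaussian min-max theorem (Thrampoulidis et al., 2015, Theorem 3) concerns

$$
\begin{aligned}
\mathsf P&=\min_h\max_u\{u^\top Zh+F(h,u)\},\\
\mathsf A&=\min_h\max_u\{\|h\|\,g^\top u-\|u\|\,H^\top h+F(h,u)\}.
\end{aligned}
$$

Here both variables range over compact sets, $F$ is continuous, and $g\in\mathbb R^n$, $H\in\mathbb R^d$ are independent standard Gaussian vectors. It states that $\mathbb P(\mathsf P<c)\le2\mathbb P(\mathsf A\le c)$. For convex sets and convex-concave $F$, also $\mathbb P(\mathsf P>c)\le2\mathbb P(\mathsf A\ge c)$. Taking $\|u\|\le1$, $F=-u^\top z$ and $c\downarrow0$ gives the following form.

**Theorem A.3.** *Fix $z\in\mathbb R^n$ and set*

$$
\mathcal I=\{h:Zh=z\},\qquad\mathcal A=\{h:\langle H,h\rangle\ge\big\|\|h\|g-z\big\|\}.
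$$

*For compact $\mathcal K$, we have $\mathbb P(\mathcal I\cap\mathcal K\neq\emptyset)\le2\mathbb P(\mathcal A\cap\mathcal K\ne\emptyset)$. If $\mathcal K$ is also convex, then $\mathbb P(\mathcal I\cap\mathcal K=\emptyset)\le2\mathbb P(\mathcal A\cap\mathcal K=\emptyset)$.*

We also use Gaussian concentration, Bernstein's inequality, and the moment bound $\|F(H)-\mathbb EF(H)\|_{L^p}\le C\sqrt p\,\big\|\|\nabla F(H)\|\big\|_{L^p}$ for $p\ge1$ (Pisier, 1986).

## B Proofs of the main results

The argument has four parts: bounds on the scalar equations (B.1), the error at one scale (B.2), the passage to the trajectory (B.3), and the evaluation of the curve (B.4 and B.5).

### B.1 The scalar equations

The function $\eta$ is odd, is convex on $[0,\infty)$, and satisfies $0<\eta'<1$. For $z\ge0$,

$$
\eta(z)=b\sinh\big(s(z-\eta(z))\big)\le\min\{z,\,b\sinh(sz)\}.\tag{9}
$$

For scalar $H\sim N(0,1)$, put

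$$
P_1=\mathbb E[H\eta(H)]=\mathbb E\,\eta'(H),\qquad P_2=\mathbb E\,\eta(H)^2\le P_1.
$$

The quantity $P_1$ is continuous in $(b,s)$ and increases strictly in $s$ from $0$ to $1$.

**Lemma B.1.** *The following hold.*

*a) $bs/(1+bs)\le P_1\le bs\,e^{s^2/2}$.*

*b) $P_2/P_1\to0$ as $P_1\to0$, uniformly in $(b,s)$.*

*c) For $i\in\{1,2\}$ and $0\le\theta\le i$, $P_i\le Cb^\theta(1+\theta s)^2e^{\theta^2s^2/2}$.*

Proof. Part a) follows from $\eta'\ge\eta'(0)$ and Eq. (9).

For b), write $P_2=4\int_0^\infty\eta\eta'\bar\Phi\,dz$ and $P_1=2\int_0^\infty z\eta\varphi\,dz$, and fix $u>0$. For $z\ge u$, we have $\eta'(z)\bar\Phi(z)\le z\varphi(z)/u^2$. For $z\le u$, we have $\eta(z)\eta'(z)\le z\eta'(u)^2$, and $\eta'(u)\le P_1/(2\bar\Phi(u))$. Therefore

$$
P_2\le\frac{2P_1}{u^2}+\frac{P_1^2}{4\bar\Phi(u)^2}.
$$

Let $P_1\to0$ and then $u\to\infty$.

For c), Eq. (9) gives $|H|^{2-i}|\eta(H)|^i\le(1+|H|)^2(be^{s|H|})^\theta$. Take expectations. ∎

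**Lemma B.2.** *Eq. (5) has a solution for every admissible $a$. Every solution satisfies:*

*a) $n-k\le(d-k)P_1\le n$. Hence $bs\le2n/d$, and $bs\ge n/(4d)$ if $s\le1$.*

*b) $d^{-C}\le\omega\le C\bar\sigma/\sqrt n$ and $s\ge d^{-C}$.*

*c) $\Lambda:=s^{-1}\operatorname{arcsinh}(d/a)\le C(s^{-1}\log d+\sqrt{\log d})$.*

*d) $M\le o(n)(1+s^{-2})$.*

Proof. Part a) follows from $0<\eta'<1$ and Lemma B.1a. For $j\in S$, put $\beta_j=\omega(|\mu_j|-\eta(|\mu_j|))\in[0,|x_j^*|]$. Then

$$
\beta_j=\frac\omega s\operatorname{arcsinh}\frac{|x_j^*|-\beta_j}{a},\qquad\Big|\omega\,|\eta(\mu_j+H)-\mu_j|-\beta_j\Big|\le\omega|H|.\tag{10}
$$

Consider any $(\omega,s)$ that satisfies a). Lemma B.1b and Eq. (10) give $\omega^2M\le o(n)\omega^2+2$. Thus $n\omega^2>\sigma^2+\omega^2M$ whenever $\omega\ge C\bar\sigma/\sqrt n$.

Next, $\omega/s=a/(bs)\ge a$, so Eq. (10) implies $\beta_j\ge\frac14\min\{|x_j^*|,a\}$. By monotonicity of $\eta$, the event $H\mu_j\le0$ gives $\omega^2M\ge\beta_j^2/2$. Some coordinate has $|x_j^*|\ge k^{-1/2}$, and $\sigma+a\ge d^{-K}$. Thus $n\omega^2<\sigma^2+\omega^2M$ whenever $\omega\le d^{-C}$.

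Now use $(\omega,P_1)$ as coordinates on the rectangle given by these two bounds on $\omega$ and by a). On the two $P_1$-faces, $\sum_j\mathbb E\eta'(\mu_j+H)-n$ has opposite signs. On the two $\omega$-faces, so does $n\omega^2-\sigma^2-\omega^2M$. The Poincaré–Miranda theorem gives a solution. The same inequalities prove the bounds on $\omega$ in b). The bound on $s$ follows from a) and $b\le d^C$.

Lemma B.1c with $i=1$ and $\theta=\min\{1,\sqrt\ell/s\}$ gives $\log(1/b)\le2\ell+2s\sqrt\ell$. Since $a=b\omega$, this proves c). Finally, $M\le(d-k)P_2+2k+2k\Lambda^2$ by Eq. (10), and d) follows from Eq. (3). ∎

### B.2 Near-minimizers at one scale

The error may be much smaller than $\sigma^2$. We therefore have to locate the optimal value to a precision proportional to $\sqrt M$, which can be far below $\sqrt n$.

**Proposition B.3.** *Fix $p\ge1$ and $\varepsilon>0$, and let $p\log d\le q^2=o(n)$. Let $a$ be admissible and put $G=R_a/(s\omega)$. With probability $1-O(d^{-p})$, every $x$ with $Zx=y$ and $G(x)\le\min_{Zx'=y}G(x')+q^2$ satisfies*

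$$
\big|\,\|x-x^*\|/\omega-\sqrt M\,\big|\le\varepsilon\sqrt M+C_\varepsilon q.
$$

Proof. Write $x=x^*+\omega h$ and view $G$ as a function of $h$. It is convex and coercive. We use Theorem A.3 with $z=\xi/\omega$. Eq. (5) gives $\|z\|^2=n(n-M)$. Set

$$
\begin{gathered}
\rho=\sqrt M\le\sqrt n,\qquad N(r)=\|rg-z\|,\qquad\bar N(r)=\sqrt{n(n-M+r^2)},\\
\chi(h)=\langle H,h\rangle-\tfrac12\|h\|^2,\qquad L=G-\chi.
\end{gathered}
$$

For $c>0$, let $h^c$ minimize $G-c\chi$. Its coordinates are $h_j^c=\eta_{b,cs}(\mu_j+H_j)-\mu_j$. By Eq. (5) and Gaussian integration by parts, $\mathbb E\langle H,h^1\rangle=n$ and $\mathbb E\|h^1\|^2=M$. Define

$$
G_*=\mathbb EL(h^1)+n-M/2.
$$

**Step 1: varying $c$.** Implicit differentiation gives

$$
c\,\partial_c\chi(h^c)=\sum_j\eta_{b,cs}'(\mu_j+H_j)\,(H_j-h_j^c)^2.
$$

Each coordinate's contribution to $\chi(h^c)$ is therefore nondecreasing in $c$.

Fix a constant $B$ and consider the interval of $c$ on which $|\mathbb E\chi(h^c)-\mathbb E\chi(h^1)|\le Bq\sqrt n$. In this step, evaluate $P_1,P_2$ at $(b,cs)$. The coordinates outside $S$ contribute $(d-k)(P_1-P_2/2)$, which changes by $o(n)$ on the interval. Hence $n/3\le(d-k)P_1\le3n$ there. As $\mathbb E\chi(h^c)>0$, it follows that

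$$
\mathbb E\langle H,h^c\rangle\le4n,\qquad\mathbb E\|h^c\|^2\le8n.\tag{11}
$$

For $j\notin S$, both $\eta'(H_j)$ and $(H_j-\eta(H_j))^2$ increase with $|H_j|$. Chebyshev's association inequality and Cauchy–Schwarz bound the mean of their product from below by $P_1(1-P_1)^2$. Thus $c\,\partial_c\mathbb E\chi(h^c)\ge n/4$ on the interval. Its endpoints $c_\pm$ consequently satisfy

$$
\mathbb E\chi(h^{c_\pm})=n-M/2\pm Bq\sqrt n,\qquad|c_\pm-1|\le5Bq/\sqrt n.
$$

**Step 2: concentration.** With probability $1-O(d^{-p})$, the following hold with a constant $C_1$ independent of $B$.

1. $|N(r)-\bar N(r)|\le C_1qr$ for all $r\ge0$.
2. $|\|h^1\|-\rho|\le C_1q$ and $|L(h^1)-\mathbb EL(h^1)|\le C_1q(\rho+q)$.
3. For $c\in\{c_-,1,c_+\}$, both $\langle H,h^c\rangle$ and $\chi(h^c)$ are within $C_1q\sqrt n$ of their means.
4. $\|H_S\|\le C_1(\sqrt k+q)$ and $\sum_jH_j^2\cosh(2H_j)\le C_1d$.

For item 1, concentration of $\|g\|^2$ and $\langle g,z\rangle$ gives $|N^2-\bar N^2|\le Cqr\bar N$. For item 2, the map $H\mapsto h^c$ is $1$-Lipschitz, and $L(h^1)$ has gradient $-h^1$ as a function of $H$. Apply Gaussian concentration and Pisier's bound with exponent $q^2$. In item 4, the independent summands have all moments, so Markov's inequality with a high moment suffices.

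For item 3, put $\phi(H_j)=h_j^c(H_j)-h_j^c(0)$ and $Y_j=H_j\phi(H_j)$. Then $\phi^2\le Y_j$ and $0\le\phi'\le1$. Integration by parts gives, for integers $i\ge2$,

$$
\mathbb EY_j^i=\mathbb E\big[(i-1)Y_j^{i-2}\phi^2+iY_j^{i-1}\phi'\big]\le(2i-1)\,\mathbb EY_j^{i-1}.
$$

Hence $\mathbb EY_j^i\le2^{i-1}i!\,\mathbb EY_j$. By Eq. (11) and Bernstein's inequality, $\sum_jY_j$ deviates from its mean by at most $Cq\sqrt n$.

The remainder $\langle H,h^c(0)\rangle$ is Gaussian. Each $h_j^c$ is monotone, so its variance satisfies $\|h^c(0)\|^2\le2\mathbb E\|h^c\|^2\le16n$. Lipschitz concentration and Eq. (11) control $\|h^c\|^2$. This proves item 3.

We now set $B=3C_1$ and work on this event.

**Step 3: a good point of $\mathcal A$.** For $c\in[c_-,c_+]$, strong convexity of $L$ and optimality of $h^c$ give

$$
\tfrac12\|h^c-h^1\|^2\le L(h^c)-L(h^1)\le(c-1)\big(\chi(h^c)-\chi(h^1)\big)\le Cq^2.
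$$

Hence $\|h^c\|\le\rho+Cq\le2\sqrt n$. By item 3 and the intermediate value theorem, some such $c$ satisfies

$$
\chi(h^c)=n-M/2+C_1q\|h^c\|.
$$

Since $\bar N(r)\le n+(r^2-M)/2$, item 1 shows that $h^c\in\mathcal A$. Moreover,

$$
G(h^c)=L(h^c)+\chi(h^c)\le G_*+Cq(\rho+q)=:G_+.
$$

**Step 4: all good points of $\mathcal A$.** Let $h\in\mathcal A$ satisfy $G(h)\le G_++q^2$. Put $r=\|h\|$, $\Delta=|r-\rho|$ and $\varsigma=\langle H,h\rangle-N(r)\ge0$. Let $D_G$ denote the Bregman divergence of $G$. Since $\nabla L(h^1)=0$,

$$
G(h)=L(h^1)+D_G(h,h^1)+\varsigma+N(r)+\tfrac12\|h^1\|^2-\langle h,h^1\rangle.
$$

Cauchy–Schwarz and items 1 and 2 yield

$$
\big[\bar N(r)-n-\rho(r-\rho)\big]+D_G(h,h^1)+\varsigma\le Cq(\rho+\Delta+q).\tag{12}
$$

The bracket is nonnegative, because

$$
\bar N(r)^2-\big(n+\rho(r-\rho)\big)^2=(n-M)\Delta^2.
$$

*Case $M\le n/2$.* As $\bar N(r)\le n+\sqrt n\Delta$, the bracket is at least $\Delta^2/(4+4\Delta/\sqrt n)$. Since $q=o(\sqrt n)$, Eq. (12) excludes $\Delta\ge\sqrt n$. It then gives $\Delta^2\le Cq(\rho+q)$, so $\Delta<\varepsilon\rho+C_\varepsilon q$.

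*Case $M>n/2$.* Lemma B.2d gives $s\le1$. Call a term negligible if it is $o(\sqrt n)(\sqrt n+\Delta)$. We have

$$
\bar N(r)-n=\langle H,h-h^1\rangle+(\langle H,h^1\rangle-n)-\varsigma+(\bar N(r)-N(r)).
$$

The last three terms are negligible by Step 2 and Eq. (12). So is the contribution of $S$ to the first term, by item 4.

For $j\notin S$, the convex conjugate of the $j$-th summand of $G$ has second derivative $bs\cosh(s\,\cdot)$, and $|\partial_jG(h^1)|\le|H_j|$. For $0<\delta\le1$, the Fenchel–Young inequality and Taylor's theorem therefore give

$$
\delta\Big|\sum_{j\notin S}H_j(h_j-h_j^1)\Big|\le D_G(h,h^1)+\frac{\delta^2bs}{2}\sum_jH_j^2\cosh(2H_j)\le D_G(h,h^1)+C\delta^2n.
$$

With $\delta^2=q/\sqrt n$, this contribution is negligible too. On the other hand,

$$
|\bar N(r)-n|=\frac{n\Delta(r+\rho)}{\bar N(r)+n}\ge\frac{\sqrt n\,\Delta}{3}.
$$

Hence $\Delta=o(\sqrt n)=o(\rho)$.

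**Step 5: comparison.** With probability $1-O(d^{-p})$, the set $\mathcal A$ meets the compact convex set $\{G\le G_+\}$ and misses the compact set

$$
\{h:G(h)\le G_++q^2,\ |\|h\|-\rho|\ge\varepsilon\rho+C_\varepsilon q\}.
$$

Both sets are deterministic. Theorem A.3 transfers both statements to $\mathcal I$, which proves the claim. ∎

### B.3 Proof of Theorem 2.1

**A net of potentials.** Let $Q=[-d,d]^d$ and $\tilde R_a=R_a/\operatorname{arcsinh}(d/a)$. For $0<z\le d$, the ratio $\operatorname{arcsinh}(z/a)/\operatorname{arcsinh}(d/a)$ lies in $(0,1]$. It is non-increasing in $a$, because $\tanh(\theta)/\theta$ decreases on $(0,\infty)$. Thus $\sup_Q|\tilde R_a-\tilde R_{a'}|$ is attained at a corner of $Q$, where $\tilde R_a\in[0,d^2]$.

Consequently, at most $d^2/\delta+1$ admissible scales approximate every admissible $\tilde R_a$ to within $\delta$ on $Q$. By Lemma B.2, we can take $\delta=d^{-C}$ so that $2\delta\Lambda/\omega\le1$ at all admissible scales.

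Choose $p=p(K)$ large and put $q^2=p\Theta$, where $\Theta\ge\log d$ is specified below. With probability at least $1-1/d$, the event $\Omega$ and Proposition B.3 hold at all net points together.

**Iterates give near-minimizers.** Let $a$ be admissible and let $x$ minimize $R_a$ among the points with fitted values $Zx$. Suppose that $f(x)$ obeys the bound of Lemma A.2. By Eq. (4), this covers every admissible iterate.

Let $a'$ be a net point for $a$, and let $G,\omega,s,\Lambda$ refer to $a'$. Let $\hat x$ minimize $R_{a'}$ on $\{Zx'=y\}$. Put $e=Zx-y$ and $u=Z^+e$. Comparing with the pseudoinverse solutions in Eq. (7) gives $\|x\|_\infty,\|\hat x\|_\infty\le C\bar\sigma\sqrt n=o(d)$. Hence $x$, $x-u$, $\hat x$ and $\hat x+u$ all lie in $Q$.

Since $Z(\hat x+u)=Zx$, the choice of the net gives $G(x)\le G(\hat x+u)+1$. We bound the effect of the translations by $u$ in two cases.

- If $s\ge1$, then $G$ is $C\log(d)/\omega$-Lipschitz on $Q$ in the $L_1$ norm, by Lemma B.2c. Also $\|u\|_1\le\sqrt2\|e\|$.
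- If $s\le1$, Eq. (7) and Lemma B.2a show that a translation by $u$ changes $\sqrt G$ by at most $2\|e\|/(\omega\sqrt n)$. They also give $\sqrt{G(\hat x)}\le\sqrt{G(Z^+y)}\le4\bar\sigma/\omega$. So $\sqrt G\le C\bar\sigma/\omega$ at all four points.

In both cases, the interpolator $x-u$ satisfies

$$
G(x-u)-G(\hat x)\le1+C\frac{\|e\|}{\omega}\Big(\log d+\frac{\bar\sigma}{\omega\sqrt n}\Big).\tag{13}
$$

Under (S), Lemma A.2 and $\omega\ge d^{-C}$ make the right side at most $\Theta=\log d$, once $C_0$ is large. Under (M), we have $\omega\ge\sigma/\sqrt n$ and $\|e\|=o(\sigma\sqrt n/\log^2d)$. The right side is then at most a deterministic $\Theta=o(n/\log d)$, which we may take to be at least $\log d$. In either case $\|u\|\le\omega q$.

Now apply Proposition B.3 to $x-u$, and use $n\omega^2=\sigma^2+\mathcal E(a')$. This gives

$$
\big|\sqrt{\mathrm{Err}(x)}-\sqrt{\mathcal E(a')}\big|\le2\varepsilon\sqrt{\mathcal E(a')}+C_\varepsilon\sigma\sqrt{\Theta/n}.\tag{14}
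$$

**From $a'$ to $a$.** Fix $a$. With positive probability, the exact $R_a$-minimizing interpolator satisfies both Eq. (14) and the same bound with $a$ in place of $a'$, the latter by Proposition B.3. The deterministic numbers $\sqrt{\mathcal E(a)}$ and $\sqrt{\mathcal E(a')}$ therefore agree to the same accuracy, up to constants. Substitute this into Eq. (14), square, and rename $\varepsilon$. ∎

### B.4 Proof of Theorem 2.2

**Decomposition.** We first prove Eq. (6) with $\lambda=\omega/s$ and $V=P_2/P_1$. Eq. (10) gives

$$
\beta_j\le\min\{|x_j^*|,\ \lambda\operatorname{arcsinh}(|x_j^*|/a)\}.
$$

For the converse, fix $\varepsilon\in(0,1)$ and suppose that $\beta_j\le(1-\varepsilon)|x_j^*|$. With $z=|x_j^*|/a$, Eq. (10) gives

$$
z\ge\beta_j/a\ge(\lambda/a)\operatorname{arcsinh}(\varepsilon z).
$$

Since $\lambda/a\ge d/(2n)\to\infty$, this forces $z\to\infty$, and then $\operatorname{arcsinh}(\varepsilon z)\sim\operatorname{arcsinh}z$. So the upper bound on $\beta_j$ is tight up to $1+o(1)$, uniformly in $j$.

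By Eq. (10), the coordinates in $S$ contribute $(1+O(\ell^{-1/2}))\|\beta\|^2+O(\sqrt\ell\,k\omega^2)$ to $\mathcal E$. By Lemma B.2a, the others contribute $(1+o(1))n\omega^2V$. Now use $n\omega^2=\sigma^2+\mathcal E$ and $V=o(1)$ to obtain Eq. (6).

It remains to evaluate $\lambda$ and $V$ from $P_1\sim n/d$. Passing to subsequences, we may assume that either $s\to0$ or $s$ is bounded away from zero. In the second case, Lemma B.2d gives $\omega\sim\sigma/\sqrt n$ and $b\sim e^{-\gamma(a)\ell}$.

**The range $\gamma<4/3$.** Suppose that $bse^{s^2/2}\le4n/d$ and $s^2\le(\frac23-c)\ell$ for a fixed $c>0$. We claim that

$$
P_1\sim bs\,e^{s^2/2},\qquad P_2\sim b^2e^{s^2}\sinh(s^2).\tag{15}
$$

The right sides equal $b\,\mathbb E[H\sinh sH]$ and $b^2\,\mathbb E\sinh^2sH$, so they are upper bounds by Eq. (9). Put $u=2s+\ell^{1/4}$ and $\delta=bs\cosh(su)\le e^{-c\ell}$. For $0\le z\le u$, Eq. (9) gives $\eta(z)\le\delta z$, and then

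$$
\eta(z)\ge b\sinh((1-\delta)sz)\ge(1-\delta)e^{-\delta su}\,b\sinh(sz).
$$

The region $|H|>u$ carries a vanishing fraction of both expectations. For $s\le1$ this follows from $\sinh(sz)\le s\sinh z$, and for $s\ge1$ from completing the square. This proves Eq. (15).

If $s\to0$, Eq. (15) applies and gives $bs\sim n/d$, $\lambda\sim ad/n$ and $V\sim n/d$. Moreover, $\sigma\sqrt n/(ad)\le n/(bd)\sim s$. Hence $W\to0$ and $\gamma\le1$, in agreement with the first row of the table.

Now let $s$ be bounded away from zero and $\gamma<4/3$. Define $s_\pm$ by $bs_\pm e^{s_\pm^2/2}=(1\pm\varepsilon)n/d$. Eq. (15) applies to both, so $s\in[s_-,s_+]$ by monotonicity of $P_1$. Hence $s^2e^{s^2}\sim We^W$, which implies $s^2\sim W$ and $s^2-W\to0$. The first row follows from $\lambda=a/(bs)$ and Eq. (15).

**Exponents for $\gamma\ge4/3$.** Write $b=e^{-\gamma_n\ell}$ and $s=\gamma_n\sqrt\ell/\tau$, so that $\gamma_n\to\gamma$. For $\tau$ in a compact subset of $(0,\infty)$ and $i\in\{1,2\}$, we claim that

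$$
-\ell^{-1}\log P_i=u\tau-u^2/2+o(1),\qquad u=\min\{i\gamma_n/\tau,\ \tau\}.\tag{16}
$$

The upper bound on $P_i$ is Lemma B.1c with $\theta=u\tau/\gamma_n$. For the lower bound, let $H\ge u\sqrt\ell+1$. Eq. (9) gives

$$
\eta(H)\ge\min\{1,b\sinh(su\sqrt\ell)\}\ge\tfrac14e^{-\gamma_n(1-u/\tau)\ell}.
$$

Since $i\gamma_n(1-u/\tau)=u(\tau-u)$, we get $P_i\ge\frac1{16}e^{-u(\tau-u)\ell}\,\bar\Phi(u\sqrt\ell+1)$. This proves Eq. (16).

For $i=1$, the limiting exponent is $\tau^2/2$ when $\tau^2\le\gamma$, and $\gamma-\gamma^2/(2\tau^2)$ otherwise. It is strictly increasing in $\tau$. Monotonicity of $P_1$ and $P_1\sim e^{-\ell}$ therefore force

$$
\tau^2\to\frac{\gamma^2}{2(\gamma-1)}\quad(\gamma\le2),\qquad\tau^2\to2\quad(\gamma\ge2).
$$

This gives both remaining values of $\lambda$. For $4/3\le\gamma<2$, the limit satisfies $\tau^2\le2\gamma$, so the exponent of $P_2$ is $\tau^2/2$. The exponent of $V$ is then $\tau^2/2-1=(2-\gamma)^2/(4(\gamma-1))$.

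**The constant for $\gamma\ge2$.** Define $T>0$ by $sT=\log(2/(bT))$. The previous step gives $T\sim\sqrt{2\ell}$ and $\vartheta:=T/s\to2/\gamma$. Changing variables,

$$
P_1=\frac2T\int_0^\infty\varphi\big(\zeta(Y/T)\big)\,dY,\qquad P_2=\frac4{T^2}\int_0^\infty Y\,\bar\Phi\big(\zeta(Y/T)\big)\,dY.
$$

The difference $\operatorname{arcsinh}z-\log(2z)$ is positive and tends to zero as $z\to\infty$. Hence

$$
T\big(\zeta(Y/T)-T\big)=Y+\vartheta\log Y+r_n(Y),
$$

where $r_n\ge0$ and $r_n\to0$ pointwise.

Both $\varphi(\zeta)/\varphi(T)$ and $\bar\Phi(\zeta)/\bar\Phi(T)$ thus converge to $e^{-Y}Y^{-2/\gamma}$. By log-concavity, the first is at most $e^{-Y}Y^{-\vartheta}$. The second is at most the same expression raised to the power $\varphi(T)/(T\bar\Phi(T))$, which tends to $1$. Dominated convergence gives

$$
\frac{TP_1}{2\varphi(T)}\to\Gamma\Big(1-\frac2\gamma\Big),\qquad\frac{T^3P_2}{4\varphi(T)}\to\Gamma\Big(2-\frac2\gamma\Big).
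$$

For $\gamma=2$, the first limit is $+\infty$ by Fatou's lemma. In all cases $V=2T^{-2}(1-2/\gamma+o(1))$, which is the last row. ∎

### B.5 Proof of Theorem 2.3

The statement on the training loss follows from Lemma A.2. By Theorem 2.1 and $\Theta=o(n/\ell)$, it suffices to prove Eq. (1) for $\mathcal E(a)$ along any sequence of admissible scales $a=\frac12e^{-2A}$. We may assume that $\gamma(a)$ converges, and that either $s\to0$ or $s$ is bounded away from zero.

For $\sigma>0$, we have $\gamma(a)=2+2(A-A^{\rm c})/\ell$. Theorem 2.2 then shows that $\sigma^2V$ equals the second term of Eq. (1), up to $o(\sigma^2/\ell)$.

The first term of Eq. (1) equals $\sum_j\min\{|x_j^*|,\ell ad/n\}^2$. We compare it with the sum in Eq. (6).

If $s$ is bounded away from zero, then $\omega\sim\sigma/\sqrt n$. By parts a) and c) of Lemma B.2, both sums are $O(\sigma^2k\ell^2/n)=o(1)$.

If $s\to0$, then $\lambda\sim ad/n$. For every $z\ge0$,

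$$
0\le\min\{z,\operatorname{arcsinh}(e^\ell z)\}-\min\{z,\ell\}\le z\,\frac{1+\log\ell}{\ell}.
$$

Indeed, both minima equal $z$ when $z\le\ell$, and otherwise $\ell\le\operatorname{arcsinh}(e^\ell z)\le\ell+1+\log z$. Apply this with $z=n|x_j^*|/(ad)$. Since $\|x^*\|=1$, the two sums differ by $o(1)$. ∎
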